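# A Short Proof of the Sign Law for Entropy Drift under Sampler Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with verifiable rewards (RLVR), tokens are often drawn from a truncated or tempered copy of the policy being trained. Wang, Steeves, and Liu proved a sign law for this setting: at first order and in expectation, a positive constant advantage lowers entropy if the sampler is sharper than the policy and raises it if the sampler is flatter. Their proof settles truncations by a case analysis and then writes a general sampler as a mixture. We replace both steps by one identity. After reweighting tokens by their squared probabilities, the drift splits into a covariance and a product of two covariances, and Chebyshev's sum inequality gives the sign of each. This proves the full theorem, with strict inequalities and arbitrary ties. The same identity extends the law to Rényi entropies and to a class of diagonal preconditioners.

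## 1 Introduction

A language model trained by policy gradient does not always learn from its own distribution. Top-$k$, top-$p$, and temperature all change the rollouts, and a learner that ignores the change loses the usual invariance to constant advantage shifts (Williams, 1992). Wang, Steeves, and Liu (2026) showed that such a shift moves entropy in a predictable direction whenever the sampler's likelihood ratio to the policy is monotone in token probability.

The result looks like a routine comparison: a sampler that favors probable tokens raises the mean of every increasing function of probability. The function that matters here, however, is the entropy gradient, which need not be monotone in probability. The original proof, the only one we know of, handles this by locating the sign change of the gradient. It treats a truncation separately according to which side of that point the cutoff lies on, and reaches other samplers by integrating over level sets.

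We show that the gradient need not be analyzed at all. Up to sign, it is the product of a token's probability and its centered log-probability. If the first factor is absorbed into the measure, everything that remains is monotone. Our contributions are:

- A proof of the sign law from one covariance identity, with no threshold, reduction to truncations, or mixture (Section 3.1). Appendix A.2 contains the complete argument and relies on no outside result.
- An extension, by the same identity, to Rényi entropies and preconditioned steps (Section 3.3).

## 2 Setup

**Policy and sampler.** We use the notation of Wang, Steeves, and Liu (2026). At one prefix, the policy is $\pi=\mathrm{softmax}(z)$ on a finite vocabulary $\mathcal V$, with entropy $H=-\sum_v\pi_v\log\pi_v$. The sampler is any distribution $\mu$ on $\mathcal V$, possibly with zeros, and $\rho_v=\mu_v/\pi_v$ is its likelihood ratio. We regard $\pi$, $\log\pi$, and $\rho$ as functions of the token, so that
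$$
\mathbb E_\pi[\rho]=1,\qquad \mathbb E_\pi[\log\pi]=-H. \tag{1}
$$

**The sharpness gap.** Draw $a\sim\mu$, give it a constant advantage $c$, and take a gradient step of size $\eta$ on $c\log\pi_a$. Entropy then changes in expectation by $-\eta c\,\delta(\mu)+O(\eta^2)$ (Appendix A.1), where the *sharpness gap* is
$$
\delta(\mu)=\mathbb E_\mu[u]-\mathbb E_\pi[u],\qquad u_v=\pi_v(\log\pi_v+H). \tag{2}
$$

**The squared policy.** Our one auxiliary object is the distribution
$$
q_v=\pi_v^2/Z,\qquad Z=\textstyle\sum_v\pi_v^2 .
$$

## 3 A Covariance Identity for Mismatch Drift

### 3.1 The sign law from three covariances

The hypothesis of the sign law is an ordering of the likelihood ratio.

**Definition 1.** The sampler is *sharper* than $\pi$ if $\pi_v>\pi_w$ implies $\rho_v\ge\rho_w$. It is *flatter* if $\pi_v>\pi_w$ implies $\rho_v\le\rho_w$.

Tokens of equal probability may have different ratios, so a truncation may break ties in any way.

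**Theorem 1** (Sign law; Wang, Steeves, and Liu, 2026, Theorem 1)**.** *Suppose that $\pi$ has full support and is not uniform, and that $\mu\ne\pi$. Then $\delta(\mu)>0$ when $\mu$ is sharper than $\pi$, and $\delta(\mu)<0$ when $\mu$ is flatter.*

*Proof idea.* The gap equals $Z\,\mathbb E_q[(\rho-1)(\log\pi+H)]$. Writing the mean of this product as a covariance plus the product of the means gives
$$
\boxed{\;\delta(\mu)=Z\,\mathrm{Cov}_q(\rho,\log\pi)+\frac{\mathrm{Cov}_\pi(\rho,\pi)\,\mathrm{Cov}_\pi(\log\pi,\pi)}{Z}.\;} \tag{3}
$$
For a sharper sampler, $\rho$, $\pi$, and $\log\pi$ increase together, so all three covariances are positive. For a flatter sampler, the two that contain $\rho$ are negative (Appendix A.2). $\square$

### 3.2 What the identity replaces

The original proof has four steps:

1. It shows that the kept set of a truncation and the set $\{v:\pi_v\ge e^{-H}\}$ are nested.
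2. For one inclusion, it differentiates $x(\log x+H)$ and compares kept and discarded tokens.
3. For the other inclusion, it compares conditional means of $u$, using $\mathrm{Cov}_\pi(\log\pi,\pi)\ge0$.
4. It writes $\mu$ as a layer-cake integral, over upper sets for sharper samplers and lower sets for flatter ones.

Our proof keeps only the inequality quoted in step 3, which is an instance of Chebyshev's, and applies its strict form three times. Truncated, tempered, sharper, and flatter samplers are all read off the same formula.

### 3.3 Other entropies and preconditioners

The argument uses only the order properties of $\pi$ and $\log\pi$, so either can be replaced. For $\alpha>0$, let $H_\alpha=\frac1{1-\alpha}\log\sum_v\pi_v^\alpha$ be the Rényi entropy, with $H_1=H$.

**Proposition 1** (Preconditioned steps)**.** *Let $\pi$ and $\mu$ be as in Theorem 1. Multiply the update of logit $v$ by $d_v=\varphi(\pi_v)/\pi_v$, where $\varphi$ is a positive function that is nondecreasing or nonincreasing. For every $\alpha>0$, the expected change of $H_\alpha$ is $-\eta c\,\delta_{\alpha,\varphi}+O(\eta^2)$, where $\delta_{\alpha,\varphi}>0$ if $\mu$ is sharper than $\pi$ and $\delta_{\alpha,\varphi}<0$ if it is flatter.*

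This covers $d_v=\pi_v^{-\beta}$ for every real $\beta$, including the plain gradient ($\beta=0$) and the natural gradient ($\beta=1$). It does not cover Adam, whose scaling depends on sampled gradients. An unrestricted positive preconditioner can reverse the sign (Appendix A.3).

## 4 Related Work

**Entropy dynamics in RLVR.** The sharpness gap, Definition 1, and Theorem 1 are due to Wang, Steeves, and Liu (2026), who also remark that a diagonal preconditioner can change the sign. First-order formulas for the entropy change appear in Cui et al. (2025) and Zhang et al. (2026). Fang et al. (2026) write that change as a sum weighted by $\pi_v^2$ and centered log-probabilities, which is the form our proof starts from. The sampler-independent factor $\mathrm{Cov}_\pi(\log\pi,\pi)$ in (3) is also known: Zhang et al. (2026) note that it is nonnegative, and SCOPE-RL (C. Wang et al., 2025, Lemma 2) proves it positive for non-uniform policies by summing over pairs of tokens.

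**Covariance inequalities.** Chebyshev's sum inequality and its proof by summing over pairs are classical (Hardy et al., 1952, §2.17), and the pair formula is usually attributed to Korkine. Zucca (2008) and Jakubowski (2020) study the equality case. The distribution $q$ is the escort distribution of order two (Beck and Schlögl, 1993). What we add is the splitting (3) of the gap and the proof that follows from it.

## 5 Conclusion

Under the squared policy, the sharpness gap is a positive multiple of the mean of a product of two monotone functions. The sign law then follows from Chebyshev's inequality, applied once to the product and once to the mean of each factor. Like the original theorem, the result concerns the first-order change at one prefix with its own logits.

## Impact Statement

This note simplifies the proof of a known theorem and introduces no training method, model, or data.

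## A Proofs and Examples

### A.1 The first-order entropy change

This standard computation explains definition (2). The proof of Theorem 1 does not use it.

Let $F$ be a smooth function of $\pi$ and put $g_v=-\partial F/\partial\pi_v$. From $\partial\pi_w/\partial z_v=\pi_w(\mathbf 1[w=v]-\pi_v)$ we get
$$
\partial F/\partial z_v=-\pi_v\big(g_v-\mathbb E_\pi[g]\big). \tag{4}
$$
For $F=H$ we have $g=\log\pi+1$, and the right side is $-u_v$. The step moves $z_v$ by $\eta c(\mathbf 1[v=a]-\pi_v)$, which has mean $\eta c(\mu_v-\pi_v)$. Hence $\mathbb E[\Delta H]=-\eta c\,\delta(\mu)+O(\eta^2)$.

### A.2 Proof of Theorem 1

**Lemma 1** (Chebyshev)**.** *Let $p$ be a distribution with full support on $\mathcal V$. Let $f$ and $g$ be nonconstant functions such that $g_v>g_w$ implies $f_v\ge f_w$. Then $\mathrm{Cov}_p(f,g)>0$.*

*Proof.* Expanding the product shows that
$$
\mathrm{Cov}_p(f,g)=\tfrac12\sum_{v,w}p_vp_w(f_v-f_w)(g_v-g_w), \tag{5}
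$$
and every term is nonnegative. Suppose all terms vanish, so that $f_v=f_w$ whenever $g_v\ne g_w$. Choose $a,b$ with $g_a\ne g_b$, so $f_a=f_b$. Every $g_v$ differs from $g_a$ or from $g_b$, so $f$ is constant, a contradiction. $\square$

*Proof of Theorem 1.* Since $Z=\mathbb E_\pi[\pi]$, every function $f$ satisfies
$$
\mathbb E_q[f]-\mathbb E_\pi[f]=\frac{\mathbb E_\pi[f\pi]-\mathbb E_\pi[f]\,\mathbb E_\pi[\pi]}{Z}=\frac{\mathrm{Cov}_\pi(f,\pi)}{Z}. \tag{6}
$$
Substituting $\mu_v=\pi_v\rho_v$ in (2) gives
$$
\begin{aligned}
\delta(\mu)&=\sum_v\pi_v^2(\rho_v-1)(\log\pi_v+H)=Z\,\mathbb E_q\big[(\rho-1)(\log\pi+H)\big]\\
&=Z\,\mathrm{Cov}_q(\rho,\log\pi)+Z\big(\mathbb E_q[\rho]-1\big)\big(\mathbb E_q[\log\pi]+H\big)\\
&=Z\,\mathrm{Cov}_q(\rho,\log\pi)+\mathrm{Cov}_\pi(\rho,\pi)\,\mathrm{Cov}_\pi(\log\pi,\pi)/Z,
\end{aligned}
$$
where the last line uses (1) and (6). This is (3).

The functions $\pi$ and $\log\pi$ are nonconstant by assumption. So is $\rho$, because $\mathbb E_\pi[\rho]=1$ and $\mu\ne\pi$. If $\mu$ is sharper, Lemma 1 makes all three covariances positive, so $\delta(\mu)>0$. If $\mu$ is flatter, the lemma applies with $-\rho$ in place of $\rho$, so both terms are negative and $\delta(\mu)<0$. $\square$

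**Example: Lemma 1 does not apply to $u$ directly.** Although $\delta(\mu)=\mathrm{Cov}_\pi(\rho,u)$, the functions $\rho$ and $u$ need not be similarly ordered. For $\pi=(8,2,1)/11$,
$$
u=\tfrac{\log 2}{121}\,(56,-30,-26).
$$
Top-2 sampling has $\rho=(\tfrac{11}{10},\tfrac{11}{10},0)$, so $\rho_2>\rho_3$ while $u_2<u_3$. The gap is still positive: $\mu-\pi=(4,1,-5)/55$, and
$$
\delta(\mu)=\tfrac{\log 2}{6655}\,(224-30+130)>0 .
$$

### A.3 Proof of Proposition 1

Take $F=H_\alpha$ in (4). Then $g_v=\log\pi_v+1$ for $\alpha=1$, and otherwise
$$
g_v=\frac{\alpha}{\alpha-1}\cdot\frac{\pi_v^{\alpha-1}}{\sum_w\pi_w^\alpha}.
$$
In both cases $g_v>g_w$ exactly when $\pi_v>\pi_w$.

Write $\varphi_v=\varphi(\pi_v)$, $\tilde Z=\mathbb E_\pi[\varphi]$, and $\tilde q_v=\pi_v\varphi_v/\tilde Z$. As in (6), $\mathbb E_{\tilde q}[f]-\mathbb E_\pi[f]=\mathrm{Cov}_\pi(f,\varphi)/\tilde Z$ for every $f$. The expected change of $z_v$ is $\eta c\,\varphi_v(\rho_v-1)$, so (4) and the computation in Appendix A.2 give
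$$
\begin{aligned}
\delta_{\alpha,\varphi}&=\sum_v\pi_v\varphi_v(\rho_v-1)\big(g_v-\mathbb E_\pi[g]\big)\\
&=\tilde Z\,\mathrm{Cov}_{\tilde q}(\rho,g)+\mathrm{Cov}_\pi(\rho,\varphi)\,\mathrm{Cov}_\pi(g,\varphi)/\tilde Z .
\end{aligned}
$$
Let $\mu$ be sharper. The first term is positive by Lemma 1. By (5), the two covariances with $\varphi$ are both nonnegative if $\varphi$ is nondecreasing, and both nonpositive if it is nonincreasing. Their product is therefore nonnegative, and $\delta_{\alpha,\varphi}>0$. For a flatter sampler, the same reasoning applied to $-\rho$ gives $\delta_{\alpha,\varphi}<0$. $\square$

**Example: an unrestricted preconditioner can reverse the sign.** Keep $\pi=(8,2,1)/11$ and top-2 sampling, and take $d=(1,12,1)$. The products $\pi_vd_v$ are $(8,24,1)/11$, which is not monotone in $\pi_v$. The preconditioned gap for Shannon entropy is
$$
\sum_vd_v(\mu_v-\pi_v)u_v=\tfrac{\log 2}{6655}\,(224-360+130)<0,
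$$
although the sampler is sharper than the policy.
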